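# ON THE SHAPE OF THE NEIGHBORHOOD IN PRIMAL-DUAL INTERIOR POINT METHODS WITH VANISHING CENTERING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the primal-dual algorithm for linear programs with $n\ge3$ variables that takes the longest step in a fixed neighborhood of the central path while its centering parameter tends to zero. The neighborhood may be defined by any compact convex set of positive normalized complementarity products with the center in its interior. For a self-adjusting centering rule, we show that the worst asymptotic Q-linear rate, over all problems and all starting points in the neighborhood, is exactly $\tan^2(\theta/2)$. Here $\theta$ is the largest angle at which the boundary of the neighborhood crosses a level surface of the Tanabe-Todd-Ye centering function. The algorithm is always Q-quadratically convergent if and only if the neighborhood is a level set of that function. The examples also show that the non-degeneracy assumption cannot be removed from Tunçel's quadratic convergence theorem for wide neighborhoods.

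**Keywords:** Linear programming, interior point methods, degeneracy, potential function, lower bounds, quadratic convergence.

## 1 Introduction

Zhang, Tapia and Dennis [ZTD92] obtained fast local convergence of primal-dual methods by driving the centering parameter to zero. Tunçel [Tu92] did this inside a fixed wide neighborhood, with one projection per iteration, and proved Q-quadratic convergence for non-degenerate problems. He also showed that under degeneracy the neighborhoods stay large near the optimal face, and he suggested that this might preserve the quadratic rate. In the same paper he introduced a centering function whose level sets are the wide neighborhoods, as an alternative to that of Tanabe [Ta88] and Todd and Ye [TY90].

Other algorithms are known to converge quadratically on degenerate problems. Mehrotra [Meh93] and Ye, Güler, Tapia and Zhang [YGTZ93] use corrector steps. Gonzaga [Go97] uses full Newton steps with a safeguarded search for the centering parameter. Wright [Wr97] enlarges the neighborhood at each fast step, and Tütüncü [Tü01] changes the search direction. These results do not decide Tunçel's question. Neither do the lower bounds of Todd and Ye [TY96] and Allamigeon et al. [ABGJ18], which concern a finite initial stretch of iterations.

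In this paper we answer the question in the negative, and we determine exactly how the loss depends on the neighborhood. Section 2 describes a generic algorithm for a neighborhood of arbitrary convex shape $K$. In section 3 we define an angle $\theta(K)$ and put $r(K)=\tan^2(\theta(K)/2)$. For $n\ge3$, this number vanishes only for the level sets of the Tanabe-Todd-Ye centering function. It is $1-\Theta(1/\sqrt n)$ for the one-sided wide neighborhood of fixed width, and it is positive for every 2-norm neighborhood.

In section 4 we prove that $r(K)$ bounds the asymptotic rate of the longest-step algorithm whenever the centering parameter vanishes more slowly than the gap. We also give a self-adjusting rule that is Q-quadratically convergent on every problem when $r(K)=0$. Section 5 contains the matching lower bound. It holds on problems with one equality constraint, for an open set of off-center starting points with small gap, and it covers both step size rules of [Tu92]. We close that section with a three-variable counterexample.

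The separation into large and small variables in section 4 is taken from Gonzaga and Tapia [GT97] and Bonnans and Gonzaga [BG96]. Lemma 4.1 is a version of their estimates, which build on Megiddo and Shub [MS89] and Güler and Ye [GY93]. The fact that quickly vanishing centering makes the iterates converge is due to Tapia, Zhang and Ye [TZY95]. To our knowledge, the rate formula and the characterization of the neighborhoods are new.

## 2 Generic Algorithm with Neighborhoods of Convex Shape

Let $A\in\mathbb R^{m\times n}$ have full row rank, with $n\ge3$. The problems are

$$\text{(P)}\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad\text{(D)}\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

We always assume that the set $\mathcal F_o$ of feasible pairs $(x,s)>0$ is nonempty. Products, quotients and powers of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the 2-norm. For $(x,s)\in\mathcal F_o$ we write

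$$\mu:=x^Ts/n,\qquad w:=xs/\mu,\qquad v:=w^{1/2},\qquad z:=v^{-1}-v.$$

Thus $w$ lies in $H:=\{w:e^Tw=n\}$, and $v^Tz=0$. Bars and iteration indices on $w$ carry over to $v$ and $z$.

A *shape* is a compact convex set $K\subset H$ of positive vectors that contains $e$ in its interior. Interiors and boundaries of shapes are taken relative to $H$. The corresponding neighborhood is

$$\mathcal N(K):=\{(x,s)\in\mathcal F_o: w\in K\}.$$

For $\beta\in(0,1)$, the neighborhoods of Mizuno, Todd and Ye [MTY93] have the shapes

$$K_2(\beta):\ \|w-e\|\le\beta,\qquad K_\infty(\beta):\ \|w-e\|_\infty\le\beta,\qquad K_\infty^-(\beta):\ w\ge(1-\beta)e.$$

The last one is a level set of $\psi_0$, where

$$\psi_q(x,s):=q\log\mu-\log\min_j w_j$$

is Tunçel's potential function. For any positive vector $w$, let $\Phi(w):=-\sum_j\log w_j$. Up to an additive constant, $\Phi(xs/\mu)$ is the Tanabe-Todd-Ye centering function. Its level sets are the shapes

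$$K_\Phi(\Delta):=\{w\in H: w>0,\ \Phi(w)\le\Delta\},\qquad\Delta>0.$$

Given $\gamma\in(0,1)$, the search direction solves

$$A\,dx=0,\qquad A^Tdy+ds=0,\qquad s\,dx+x\,ds=\gamma\mu e-xs.\tag{1}$$

Put $g:=-dx\,ds/(\gamma\mu)$, so that $e^Tg=0$. At the point $(x+\alpha\,dx,\,s+\alpha\,ds)$ we have

$$\mu(\alpha)=\lambda\mu,\qquad\lambda:=1-\alpha+\alpha\gamma,\tag{2}$$

$$w(\alpha)=(1-\tau)w+\tau(e-\alpha g),\qquad\tau:=\alpha\gamma/\lambda.\tag{3}$$

For $\alpha\in(0,1]$,

$$\alpha\gamma\le\tau\le1,\qquad(1-\alpha)\tau\le\alpha\gamma,\qquad\tau=1\iff\alpha=1.\tag{4}$$

We call $\alpha\in(0,1]$ *admissible* if $w(\alpha')\in K$ for all $\alpha'\in[0,\alpha]$. The products then stay positive along the step, so the new point is in $\mathcal N(K)$.

**Algorithm:**

> Given $(x^0,s^0)\in\mathcal N(K)$, for $k=0,1,\dots$
>
> choose $\gamma_k\in(0,1)$ and solve (1) at $(x^k,s^k)$;
>
> choose an admissible $\alpha_k$;
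>
> set $(x^{k+1},s^{k+1}):=(x^k+\alpha_k\,dx,\ s^k+\alpha_k\,ds)$.

We consider three step size rules:

- **(L)** the largest admissible $\alpha$;
- **(I)** the largest $\alpha\le1/(1+\gamma)$ with $e-\alpha g\in K$;
- **(II)** an admissible $\alpha$ that minimizes $\psi_q$, for a fixed $q>0$.

By (3) and convexity, any $\alpha\in(0,1]$ with $e-\alpha g\in K$ is admissible. With $K=K_\infty^-(\beta)$ and

$$\gamma_k=\min\{\bar\gamma,\rho\mu_k\},\qquad\bar\gamma\in(0,1),\quad\rho>0,\tag{5}$$

rules (I) and (II) give Algorithms I and II of [Tu92]. Under rule (L), $\alpha_k<1$ implies $w^{k+1}\in\partial K$.

## 3 The Angle of a Neighborhood

A *normal* at $w\in\partial K$ is a vector $\nu\ne0$ with $\nu^Tw=0$ and $\nu^Tw'\ge0$ for all $w'\in K$. Normals exist, and they satisfy $\nu^Te>0$. We call $w$ *smooth* if its normal is unique up to a positive factor.

Let $\theta(w,\nu)$ be the angle between $v\nu$ and $z$:

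$$\cos\theta(w,\nu)=\frac{(v\nu)^Tz}{\|v\nu\|\,\|z\|}=\frac{\nu^Te}{\|v\nu\|\,\|z\|}.\tag{6}$$

The level set of $\Phi$ through $w$ is smooth, with normal $w^{-1}-e$, and $v(w^{-1}-e)=z$. So (6) measures the angle between the two boundaries in the primal-dual scaling. We define

$$\theta(K):=\max_{w,\nu}\theta(w,\nu),\qquad r(K):=\tan^2\frac{\theta(K)}2=\frac{1-\cos\theta(K)}{1+\cos\theta(K)}.$$

By compactness the maximum is attained and is less than $\pi/2$. The half angle enters through the following fact.

**Lemma 3.1.** *Let $\nu$ be a normal at $w$, and put $a:=v\nu$ and $r:=\tan^2(\theta(w,\nu)/2)$. Every orthogonal projection $\Pi$ satisfies*

$$a^T\Pi z\le\frac{a^Tz}{1-r}.$$

*Equality holds for the projection onto the line spanned by $u:=a/\|a\|+z/\|z\|$. Moreover, $u^Tv=0$.*

**Proof:** The matrix $2\Pi-I$ is orthogonal. Hence

$$2a^T\Pi z\le a^Tz+\|a\|\,\|z\|=\Big(1+\frac1{\cos\theta(w,\nu)}\Big)a^Tz=\frac{2a^Tz}{1-r}.$$

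For the projection onto $u$, the matrix $2\Pi-I$ maps $z/\|z\|$ to $a/\|a\|$, which gives equality. Finally, $a^Tv=\nu^Tw=0$ and $z^Tv=0$. □

**Proposition 3.1.** *a) $r(K)=0$ if and only if $K=K_\Phi(\Delta)$ for some $\Delta>0$.*

*b) $\theta(K)$ is the supremum of $\theta(w,\nu)$ over the smooth points $w$.*

**Proof:** a) The "if" part follows from the comment after (6). Suppose $r(K)=0$. Then $w^{-1}-e$ is a normal at every $w\in\partial K$, so $\nabla\Phi(w)^T(w'-w)\le0$ for all $w'\in K$. The Hessian of $\Phi$ is bounded on $K$. Applying Taylor's theorem at $w$ and at $w'$ gives a constant $C$ with

$$|\Phi(w')-\Phi(w)|\le C\|w'-w\|^2\qquad\text{for all }w,w'\in\partial K.$$

Since $n\ge3$, any two points of $\partial K$ are joined by a Lipschitz path in $\partial K$. Along such a path $\Phi$ has derivative zero. So $\Phi$ equals a constant $\Delta$ on $\partial K$. As $\Phi$ increases strictly along the rays from $e$ in $H$, we get $K=K_\Phi(\Delta)$.

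b) The normals at $w$ are the positive multiples of the vectors $e/n-\xi$, where $\xi\perp e$ is a subgradient at $w-e$ of the gauge of $K-e$. Every subgradient of a finite convex function at a point is a convex combination of limits of gradients at points converging to it [Ro70, Theorem 25.6]. By homogeneity of the gauge, these points may be taken on the boundary.

So every normal at $w$ is a nonnegative combination of limits of normals at smooth points converging to $w$. The claim follows because, for $\theta<\pi/2$, the vectors within angle $\theta$ of $z$ form a closed convex cone. □

**Proposition 3.2.** *Let $\beta\in(0,1)$.*

*a)* $\displaystyle\cos^2\theta(K_\infty^-(\beta))=\frac{1+(n-1)\beta}{(n-1)(n-1+\beta)}.$

*b) For even $n$,* $\displaystyle\cos^2\theta(K_\infty(\beta))=\frac{1-\beta}{n-1-\beta}.$

*c)* $\beta^2/24\le r(K_2(\beta))\le\beta^2.$

**Proof:** For a) and b) it suffices, by Proposition 3.1b), to consider the normals of facets. Let $e_j$ be the $j$th unit vector. On the facet $w_j=1\mp\beta$ the normal is $\nu=\pm(e_j-w_je/n)$, and

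$$\nu^Te=\beta,\qquad\|v\nu\|^2=w_j(1-w_j/n),\qquad\|z\|^2=\sum_iw_i^{-1}-n.$$

In a), the convex function $\|z\|^2$ is largest at the vertices of the simplex $K_\infty^-(\beta)$. There it equals

$$\frac{n(n-1)\beta^2}{(1-\beta)(1+(n-1)\beta)}.$$

In b), the inequality $w_i^{-1}\le(2-w_i)/(1-\beta^2)$ gives $\|z\|^2\le n\beta^2/(1-\beta^2)$. Equality holds when half of the components are at each bound. Also, $\|v\nu\|$ is larger on the facets $w_j=1+\beta$. Substitution in (6) proves a) and b).

In c), put $d:=w-e$. The normal is $\nu=\beta^2e/n-d$, so

$$\cos^2\theta(w,\nu)=\frac{\beta^4}{\big(\sum_jw_jd_j^2-\beta^4/n\big)\big(\sum_jd_j^2/w_j\big)}.$$

Since $w_j\in[1-\beta,1+\beta]$, the Kantorovich inequality bounds the denominator by $\beta^4/(1-\beta^2)$. Thus $\sin^2\theta\le\beta^2$. For $d=\beta(e_1-e_2)/\sqrt2$ we get

$$\sin^2\theta=\frac{\beta^2(1/2-1/n)}{1-\beta^2/n}\ge\frac{\beta^2}6.$$

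Now use $\frac14\sin^2\theta\le\tan^2(\theta/2)\le\sin^2\theta$. □

In particular, $r(K_\infty^-(\beta))=1-(2+o(1))\sqrt{\beta/n}$ as $n\to\infty$ with $\beta$ fixed.

## 4 Analysis and Upper Bounds

Let $(x^*,s^*)$ be a strictly complementary optimal pair, which exists by [GT56]. Let $B$ and $N$ be the supports of $x^*$ and $s^*$. We set $\chi:=0$ if $B$ or $N$ is empty, and $\chi:=1$ otherwise. With $L:=\ker A$, define

$$L_B:=\{\xi_B:(\xi_B,0)\in L\},\qquad L_N:=\{\xi_N:\xi\in L\},\qquad M:=L_B\times L_N^\perp.$$

The large variables and the normalized small variables are

$$p:=(x_B,s_N),\qquad\zeta:=(s_B,x_N)/\mu,$$

so that $w=p\zeta$. Write $p^*:=(x_B^*,s_N^*)$. From $x-x^*\in L$ and $s-s^*\in L^\perp$ we obtain

$$\zeta\in M^\perp,\qquad(p^*)^T\zeta=n.\tag{7}$$

Hence $p_j\ge w_jp_j^*/n$, and $p$ is bounded away from zero on $\mathcal N(K)$. The iterates of any run are also bounded, because $(x^k)^Ts^0+(s^k)^Tx^0=n\mu_k+n\mu_0$.

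Let $\Pi=\Pi(p,w)$ be the orthogonal projection onto $\{v\xi/p:\xi\in M\}$. It depends continuously on $(p,w)>0$. At feasible points, (7) gives $\Pi v=0$.

Finally, let $\ell:=v\,(dx_B,ds_N)/p$. A step of size $\alpha$ changes the large variables to

$$p(\alpha)=p\,(e+\alpha\ell/v).\tag{8}$$

**Lemma 4.1.** *There is a constant $C$, depending only on the problem and on $K$, such that for all $(x,s)\in\mathcal N(K)$ and $\gamma\in(0,1)$,*

*(i) $\|\ell-\gamma\Pi z\|\le C\chi\mu$;*

*(ii) $\|g-v\,\Pi z\|\le C(\gamma+\chi\mu/\gamma)$.*

**Proof:** Let $D:=\operatorname{diag}((x/s)^{1/2})$ and $f:=\gamma v^{-1}-v$. Let $P$ be the orthogonal projection onto $D^{-1}L$. System (1) says that

$$v\,dx/x=Pf,\qquad v\,ds/s=(I-P)f.\tag{9}$$

Let $P_0=\operatorname{diag}(P_B,P_N)$ be the orthogonal projection onto $D^{-1}(L_B\times L_N)$. The entries of $D_B^{-1}$ and of $D_N$ are the numbers $\sqrt\mu\,v_j/p_j=O(\sqrt\mu)$. In particular, $\Pi=\operatorname{diag}(P_B,I-P_N)$.

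If $\chi=0$, then $P=P_0$. Otherwise fix a matrix $R$ with $(R\xi,\xi)\in L$ for all $\xi\in L_N$, and define

$$E(\xi_B,\xi_N):=(D_B^{-1}RD_N\xi_N,\,0).$$

Then $\|E\|=O(\mu)$. The map $I+E$ takes the range of $P_0$ onto the range of $P$, and its inverse is $I-E$. So $\|(I-P)P_0\|$ and $\|(I-P_0)P\|$ are at most $\|E\|$, and

$$\|P-P_0\|=\|P(I-P_0)-(I-P)P_0\|\le2\|E\|.$$

By (9), $\ell=((Pf)_B,((I-P)f)_N)$. Since $f$ is bounded and $\Pi f=\gamma\Pi z$, (i) follows.

Also by (9), $-\gamma g=\ell(f-\ell)$. That is,

$$g=v\ell/\gamma-\ell/v+\ell^2/\gamma.$$

The left side of (i) is bounded, because $\|\ell\|\le\|f\|$. So (i) gives both $\|\ell\|=O(\gamma+\chi\mu)$ and $\|\ell\|^2=O(\gamma^2+\chi\mu)$. Applying (i) to the first term as well proves (ii). □

We now consider runs in which

$$\gamma_k\to0\qquad\text{and}\qquad\mu_k/\gamma_k\to0.\tag{10}$$

Note that $\tau_k=\alpha_k\gamma_k\mu_k/\mu_{k+1}$.

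**Lemma 4.2.** *Assume rule (L) and (10), and suppose $\tau_k\to0$ along an infinite set $J$. After passing to an infinite subset of $J$, the sequence $(x^k,s^k,w^k,\alpha_k)$ converges along $J$ to some $(\bar x,\bar s,\bar w,\bar\alpha)$ with $\bar w\in\partial K$. Moreover, there is a normal $\nu$ at $\bar w$ such that*

$$a^T\bar z\le\bar\alpha\,a^T\bar\Pi\bar z,\qquad\text{where }a:=\bar v\nu,\quad\bar\Pi:=\Pi(\bar p,\bar w).$$

**Proof:** For large $k\in J$ we have $\alpha_k<1$ by (4), so $w^{k+1}\in\partial K$. Let $\nu^k$ be a unit normal there. Since $(\nu^k)^Tw^{k+1}=0\le(\nu^k)^Tw^k$, equation (3) gives

$$(\nu^k)^T(e-\alpha_kg^k)\le0.$$

The vectors $g^k$ are bounded by Lemma 4.1, so $w^{k+1}-w^k\to0$ along $J$. Take a subsequence on which all the quantities converge, and apply Lemma 4.1(ii). □

**Theorem 4.1.** *For every shape $K$, rule (L) and (10) imply $\limsup\mu_{k+1}/\mu_k\le r(K)$.*

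**Proof:** Suppose $\mu_{k+1}/\mu_k\ge r'>r(K)$ on an infinite set $J$. Then $\tau_k\to0$ along $J$. Lemmas 4.2 and 3.1 give a subsequence on which $\alpha_k\to\bar\alpha\ge1-r(K)$. On it, $\mu_{k+1}/\mu_k\to1-\bar\alpha\le r(K)$ by (2), a contradiction. □

For the level sets of $\Phi$ we can say more.

**Theorem 4.2.** *If $K=K_\Phi(\Delta)$, then rule (L) and (10) imply $\mu_{k+1}=O(\gamma_k\mu_k)$.*

**Proof:** Suppose not. Then $\tau_k\to0$ along an infinite set $J$, and we apply Lemma 4.2. Here $a$ is a positive multiple of $\bar z\ne0$, so $\|\bar z\|^2\le\bar\alpha\|\bar\Pi\bar z\|^2$. Therefore

$$\bar\alpha=1,\qquad\bar\Pi\bar z=\bar z.$$

Put $\bar\zeta:=\bar w/\bar p$. The second equation means that $\bar p\bar z/\bar v=\bar\zeta^{-1}-\bar p$ lies in $M$. The pair $(\bar x,\bar s)$ is optimal, so $\bar x_N=0$, $\bar s_B=0$ and $\bar p-p^*\in M$. Thus $\bar\zeta^{-1}\in p^*+M$, and (7) gives

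$$\sum_j\zeta_j^k/\bar\zeta_j=n\qquad\text{for every }k.$$

By the arithmetic-geometric mean inequality, $\Phi(\zeta^k)\ge\Phi(\bar\zeta)$. Since $\Phi(w^k)\le\Delta=\Phi(\bar w)$, we conclude that

$$\Phi(p^k)\le\Phi(\bar p)\qquad\text{for every }k.\tag{11}$$

Next we estimate the change in $\Phi(p)$ directly. We use (8), Lemma 4.1(i), the identity $(v^{-1})^T\Pi z=\|\Pi z\|^2$, and the bound $-\log(1+\omega)\le-\omega+\omega^2$ for $|\omega|\le1/2$. For large $i$ and suitable constants $C',C''$, these give

$$\begin{aligned}\Phi(p^{i+1})-\Phi(p^i)&\le-\alpha_i\gamma_i\|\Pi_iz^i\|^2+C'\alpha_i\big(\mu_i+\gamma_i^2\|\Pi_iz^i\|^2+\mu_i^2\big)\\&\le-\tfrac12\alpha_i\gamma_i\|\Pi_iz^i\|^2+C''\alpha_i\mu_i.\end{aligned}$$

Once $\gamma_i\le1/2$, equation (2) gives $\alpha_i\mu_i\le2(\mu_i-\mu_{i+1})$. Sum from a large $k\in J$ to $k'-1$, and let $k'\to\infty$ in $J$. Keeping only the first negative term, we get

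$$\Phi(\bar p)-\Phi(p^k)\le-\gamma_k\Big(\tfrac12\alpha_k\|\Pi_kz^k\|^2-2C''\mu_k/\gamma_k\Big).$$

Along $J$ the expression in parentheses tends to $\|\bar z\|^2/2>0$. This contradicts (11). □

**Remark:** If the optimal pair is unique, then $M=\{0\}$ and the inequality of Lemma 4.2 cannot hold. The conclusion of Theorem 4.2 is then true for every shape.

### 4.1 A Self-Adjusting Rule

The following rule needs no data dependent constant and uses one projection per iteration. Fix $\bar\gamma\in(0,1)$ and $\rho_0>0$. **Algorithm Q** is the generic algorithm with rule (L) and

$$\gamma_k:=\min\{\bar\gamma,\rho_k\mu_k\},\qquad\rho_{k+1}:=\begin{cases}\rho_k,&\text{if }\mu_{k+1}\le(\rho_k\mu_k)^2;\\\rho_k+1,&\text{otherwise.}\end{cases}$$

The idea of raising the constant until it suffices comes from [Tu92, section 4.1].

**Theorem 4.3.** *For every problem, every shape $K$ and every starting point in $\mathcal N(K)$, Algorithm Q satisfies $\mu_k\to0$ and $\limsup\mu_{k+1}/\mu_k\le r(K)$. If $K=K_\Phi(\Delta)$, then $\mu_k\to0$ Q-quadratically, with a constant that may depend on the run.*

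**Proof:** The ratio $\mu_k/\gamma_k=\max\{\mu_k/\bar\gamma,1/\rho_k\}$ is bounded, so $g^k$ is bounded by Lemma 4.1. Since $e$ is interior to $K$, the steps $\alpha_k$ are bounded away from zero. Hence

$$\mu_k\le\kappa^k\mu_0\qquad\text{for some }\kappa<1.\tag{12}$$

If $\rho_k$ is eventually constant, the convergence is Q-quadratic by the definition of the update.

Otherwise $\rho_k\to\infty$. As $\gamma_k\le(\rho_0+k)\kappa^k\mu_0$, condition (10) holds and Theorem 4.1 applies. For $K=K_\Phi(\Delta)$ this second case cannot occur. Indeed, Theorem 4.2 would give $\mu_{k+1}=O(\rho_k\mu_k^2)$. Then $\mu_{k+1}\le(\rho_k\mu_k)^2$ for all large $k$, and $\rho_k$ would stop growing. □

## 5 Degeneracy and Lower Bounds

When little centering remains, the large variables hardly move. The small variables are still pulled toward their own center, and this pull can point out of $K$. The next definition describes that situation.

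A *trap* is a pair $(\bar p,\bar w)$ with the following properties:

- $\bar p=(x_B^*,s_N^*)$ for some strictly complementary optimal pair;
- $\bar w$ is a smooth point of $\partial K$, with normal $\nu$, and $\bar w/\bar p\in M^\perp$;
- the vector $\bar g:=\bar v\,\Pi(\bar p,\bar w)\bar z$ satisfies $\nu^T\bar g>\nu^Te$.

The *rate* of the trap is $\bar r:=1-\nu^Te/\nu^T\bar g\in(0,1)$.

**Lemma 5.1.** *Given a trap, $\delta\in(0,\bar r/2]$ and $q>0$, there is $\eta>0$ with the following property. Suppose a run of the generic algorithm satisfies*

$$\|(p^0,w^0)-(\bar p,\bar w)\|\le\eta,\qquad\sum_k\alpha_k\gamma_k\le\eta,\qquad\gamma_k\le\eta\ \text{ and }\ \chi\mu_k\le\eta\gamma_k\ \text{ for all }k.\tag{13}$$

*a) Whatever admissible steps are used, $\sum_k\tau_k<\infty$.*

*b) Under rule (L), (I) or (II), $\mu_{k+1}\ge(\bar r-\delta)\mu_k$ for all $k\ge1$.*

**Proof:** Scale $\nu$ so that $\nu^T\bar g=1$. Then $\nu^T(e-\alpha\bar g)=1-\bar r-\alpha$.

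Call an iteration *$\epsilon$-close* if $\|(p,w)-(\bar p,\bar w)\|\le\epsilon$, $\gamma\le\epsilon$ and $\chi\mu\le\epsilon\gamma$. By Lemma 4.1(ii), $g\to\bar g$ uniformly over such iterations as $\epsilon\to0$. Since $\bar w$ is smooth, the normals of length $\|\nu\|$ at $w\in\partial K$ tend to $\nu$ as $w\to\bar w$. So we can fix $\epsilon>0$ such that every $\epsilon$-close iteration satisfies

$$(\nu')^T(e-\alpha g)\le1-\bar r-\alpha+\delta\qquad\text{for all }\alpha\in[0,1].\tag{14}$$

Here (14) holds for $\nu'=\nu$ and, if $w\in\partial K$, also for some normal $\nu'$ at $w$.

By (3), (4), (8) and Lemma 4.1, there is a constant $C_1$ such that an $\epsilon$-close iteration moves $(p,w)$ by at most $C_1\tau$. Put $C_2:=2(\|\nu\|+2)/\bar r$. Take $\eta$ so small that $(1+C_1C_2)\eta\le\epsilon$ and $C_2\eta<1$.

a) Let $\sigma_i:=\nu^Tw^i\ge0$, so that $\sigma_0\le\|\nu\|\eta$. Iteration $0$ is $\epsilon$-close. Suppose iterations $0,\dots,k$ are. For $i\le k$, relations (3), (14) and (4) give

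$$\sigma_{i+1}\le\sigma_i+\tau_i(1-\alpha_i-\bar r/2)\le\sigma_i+\alpha_i\gamma_i-\bar r\tau_i/2.$$

Summing and using $\sigma_{k+1}\ge0$, we get

$$\sum_{i\le k}\tau_i\le\frac2{\bar r}\Big(\sigma_0+\sum_{i<k}\alpha_i\gamma_i+\gamma_k\Big)\le C_2\eta.\tag{15}$$

Hence iteration $k+1$ is $\epsilon$-close. By induction all iterations are, and a) follows.

The derivation of (15) remains valid when $\alpha_k$ is replaced by any other admissible step. Therefore

$$\tau\le C_2\eta<1\qquad\text{for every admissible step at every iteration.}\tag{16}$$

b) By (2), it suffices to show that $\alpha_k\le1-\bar r+\delta$ for $k\ge1$.

Under rule (I) we have $\nu^T(e-\alpha_kg^k)\ge0$, and (14) gives the bound.

Under rule (L), (16) shows that every step is less than one. So $w^k\in\partial K$ for $k\ge1$. With $\nu'$ the normal at $w^k$ in (14),

$$0\le(\nu')^Tw^{k+1}=\tau_k(\nu')^T(e-\alpha_kg^k),$$

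and the bound follows again.

For rule (II) we differentiate (2) and (3):

$$\lambda\frac d{d\alpha}\log\mu(\alpha)=-(1-\gamma),\qquad\lambda\frac d{d\alpha}w(\alpha)=\big(\gamma+(1-\gamma)\tau\big)(e-w-\alpha g)-\alpha\gamma g.$$

By (16), the second expression is $O(\eta)$ on the whole admissible interval. The components of $w(\alpha)$ are bounded away from zero there. After reducing $\eta$ in terms of $q$, each function $q\log\mu(\alpha)-\log w_j(\alpha)$ is strictly decreasing on that interval. So is their maximum, which is $\psi_q$. Thus rule (II) takes the same steps as rule (L). □

Lemma 3.1 shows how to build traps whose rate approaches $r(K)$.

**Theorem 5.1.** *Let $K$ be a shape that is not a level set of $\Phi$, and let $0<r<r(K)$. There is a problem with $n$ variables and one equality constraint with the following property. For all $\bar\gamma\in(0,1)$, $\rho>0$ and $q>0$, there is a nonempty relatively open set of starting points in $\mathcal N(K)$ from which:*

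*a) Algorithm Q with $\rho_0=\rho$ satisfies $\mu_{k+1}\ge r\mu_k$ for all $k\ge1$;*

*b) the same inequality holds for the centering rule (5) with each of the rules (L), (I), (II);*

*c) with (5) and any admissible steps for which $\mu_k\to0$, we have $\mu_{k+1}/\mu_k^2\to\infty$.*

**Proof:** By Proposition 3.1 there is a smooth point $\bar w$, with normal $\nu$, such that

$$\bar r:=\tan^2(\theta(\bar w,\nu)/2)>r.$$

Let $u$ be the vector of Lemma 3.1, and consider the problem

$$\min\{e^Tx:(u/\bar v)^Tx=0,\ x\ge0\}.\tag{17}$$

Since $u^T\bar v=0$, the pair $(\mu\bar w,e)$ lies in $\mathcal N(K)$ for every $\mu>0$. At this pair, $(p,w)=(e,\bar w)$.

The pair $(0,e)$ is optimal and strictly complementary. Hence $B=\emptyset$, $\chi=0$, and $M$ is spanned by $u/\bar v$. It follows that $\bar w\in M^\perp$ and that $\Pi(e,\bar w)$ is the projection onto $u$. By the equality case of Lemma 3.1, $(e,\bar w)$ is a trap of rate $\bar r$.

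Take $\eta$ from Lemma 5.1 with $\delta:=\min\{\bar r/2,\bar r-r\}$. Consider the starting points with

$$\|(p^0,w^0)-(e,\bar w)\|<\eta,\qquad\mu_0<\bar\mu.$$

They form a nonempty relatively open subset of $\mathcal N(K)$. We check that (13) holds when $\bar\mu$ is small.

Under (5) we have $\gamma_k\le\rho\mu_0$. By (2),

$$\sum_k\alpha_k\gamma_k\le\rho\sum_k\alpha_k\mu_k\le\frac{\rho\mu_0}{1-\bar\gamma}.$$

For Algorithm Q, note that $\chi=0$ makes $g$ uniformly bounded. So $\kappa$ in (12) can be chosen independently of the starting point, and

$$\sum_k\gamma_k\le\mu_0\sum_k(\rho+k)\kappa^k.$$

This verifies (13) in both cases, and Lemma 5.1b) proves a) and b).

In c) we have $\tau_k\to0$ by Lemma 5.1a), and $\gamma_k=\rho\mu_k$ for large $k$. Hence

$$\frac{\mu_{k+1}}{\mu_k^2}\ge\max\Big\{\frac{1-\alpha_k}{\mu_k},\ \frac{\rho\,\alpha_k}{\tau_k}\Big\}\to\infty.\qquad\square$$

Theorems 4.3 and 5.1 together give the main result.

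**Theorem 5.2.** *Let $n\ge3$ and let $K$ be any shape. For Algorithm Q, with any $\bar\gamma\in(0,1)$ and $\rho_0>0$,*

$$\sup\ \limsup_{k\to\infty}\frac{\mu_{k+1}}{\mu_k}=\tan^2\frac{\theta(K)}2,$$

*where the supremum is over all problems with $n$ variables and all starting points in $\mathcal N(K)$. The convergence is Q-quadratic for all these problems and starting points if and only if $K=K_\Phi(\Delta)$ for some $\Delta>0$.*

For the wide neighborhood, a triangle with an optimal edge already contains a trap.

**Proposition 5.1.** *Let $K=K_\infty^-(\beta)$ with $\beta\in(0,1)$, let $\bar\gamma\in(0,1)$ and $q>0$, and consider*

$$\min\{x_3:x_1+x_2+x_3=1,\ x\ge0\}.$$

*For every sufficiently large $\rho$ in (5), there is a nonempty relatively open set of starting points in $\mathcal N(K)$ from which rules (L), (I) and (II) all give*

$$\mu_{k+1}\ge\frac{1-\beta}{10}\,\mu_k\qquad\text{for all }k\ge1.$$

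**Proof:** Here $B=\{1,2\}$, and $M$ is spanned by $(1,-1,0)$. Take

$$\bar w:=\Big(1-\beta,\ 1+\frac{3\beta}2,\ 1-\frac\beta2\Big),\qquad\bar p:=\Big(\frac{\bar w_1}{\bar w_1+\bar w_2},\ \frac{\bar w_2}{\bar w_1+\bar w_2},\ 1\Big).$$

Then $\bar w/\bar p\in M^\perp$. The point $\bar w$ is smooth, with normal $\nu=e_1-(1-\beta)e/3$, and $\nu^Te=\beta$. The range of $\Pi(\bar p,\bar w)$ is spanned by $(1/\bar v_1,-1/\bar v_2,0)$. Therefore

$$\bar g=\frac{\bar w_2-\bar w_1}{\bar w_1+\bar w_2}\,(1,-1,0)=\frac{5\beta}{4+\beta}\,(1,-1,0).$$

So we have a trap of rate $\bar r=(1-\beta)/5$.

For $\omega>0$, let $s:=(\omega,\omega,1+\omega)$ and $x:=\mu\bar w/s$, with $\mu$ chosen so that $e^Tx=1$. These pairs are feasible and have $w=\bar w$. As $\omega\to0$, we have $\mu\to0$ and $p\to\bar p$.

Take $\eta$ from Lemma 5.1 with $\delta=\bar r/2$, and let $\rho\ge1/\eta$. If $\rho\mu_0\le\bar\gamma$, then $\mu_k=\gamma_k/\rho\le\eta\gamma_k$ for all $k$. For starting points near such a pair with $\omega$ small, the other conditions in (13) hold as in the proof of Theorem 5.1. Lemma 5.1b) completes the proof. □

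**Remark:** Theorem 4.3 of [Tu92] gives Q-quadratic convergence of Algorithm I on a non-degenerate problem from every starting point in the neighborhood, for a data dependent $\rho$. On problem (17), no value of $\rho$ achieves this. By Theorem 5.1c), no other rule for choosing admissible steps achieves it either.

## 6 Conclusion

On degenerate problems, the worst-case local rate of the longest-step algorithm with vanishing centering is governed by one angle of the neighborhood. Shrinking a neighborhood need not remove the loss, since every 2-norm neighborhood has a positive angle. On the other hand, arbitrarily large level sets of the Tanabe-Todd-Ye centering function give Algorithm Q quadratic convergence on all problems, and no other convex shape does.

The lower bounds use off-center starting points, chosen after the parameters, and runs whose total centering is small. They do not cover algorithms that return to a fixed amount of centering after a short step, as the implementation in [Tu92, section 4.1] can. We also leave open whether the rate $r(K)$ can be approached from a starting point on the central path.

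## References

[ABGJ18] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-Barrier Interior Point Methods Are Not Strongly Polynomial, *SIAM Journal on Applied Algebra and Geometry* 2, pp. 140-178.

[BG96] J.F. Bonnans and C.C. Gonzaga, Convergence of Interior Point Algorithms for the Monotone Linear Complementarity Problem, *Mathematics of Operations Research* 21, pp. 1-25.

[GT56] A.J. Goldman and A.W. Tucker, Theory of Linear Programming, in: *Linear Inequalities and Related Systems*, Princeton University Press, pp. 53-97.

[Go97] C.C. Gonzaga, The Largest Step Path Following Algorithm for Monotone Linear Complementarity Problems, *Mathematical Programming* 76, pp. 309-332.

[GT97] C.C. Gonzaga and R.A. Tapia, On the Convergence of the Mizuno-Todd-Ye Algorithm to the Analytic Center of the Solution Set, *SIAM Journal on Optimization* 7, pp. 47-65.

[GY93] O. Güler and Y. Ye, Convergence Behavior of Interior-Point Algorithms, *Mathematical Programming* 60, pp. 215-228.

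[MS89] N. Megiddo and M. Shub, Boundary Behavior of Interior Point Algorithms in Linear Programming, *Mathematics of Operations Research* 14, pp. 97-146.

[Meh93] S. Mehrotra, Quadratic Convergence in a Primal-Dual Method, *Mathematics of Operations Research* 18, pp. 741-751.

[MTY93] S. Mizuno, M.J. Todd and Y. Ye, On Adaptive-Step Primal-Dual Interior-Point Algorithms for Linear Programming, *Mathematics of Operations Research* 18, pp. 964-981.

[Ro70] R.T. Rockafellar, *Convex Analysis*, Princeton University Press.

[Ta88] K. Tanabe, Centered Newton Method for Mathematical Programming, in: *System Modelling and Optimization*, Springer-Verlag, pp. 197-206.

[TZY95] R.A. Tapia, Y. Zhang and Y. Ye, On the Convergence of the Iteration Sequence in Primal-Dual Interior-Point Methods, *Mathematical Programming* 68, pp. 141-154.

[TY90] M.J. Todd and Y. Ye, A Centered Projective Algorithm for Linear Programming, *Mathematics of Operations Research* 15, pp. 508-529.

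[TY96] M.J. Todd and Y. Ye, A Lower Bound on the Number of Iterations of Long-Step Primal-Dual Linear Programming Algorithms, *Annals of Operations Research* 62, pp. 233-252.

[Tu92] L. Tunçel, On the Convergence of Primal-Dual Interior Point Methods with Wide Neighborhoods, *Technical Report 1003*, School of OR and IE, Cornell University, Ithaca, NY.

[Tü01] R.H. Tütüncü, Quadratic Convergence of Potential-Reduction Methods for Degenerate Problems, *Mathematical Programming* 90, pp. 169-203.

[Wr97] S.J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, chapter 7.

[YGTZ93] Y. Ye, O. Güler, R.A. Tapia and Y. Zhang, A Quadratically Convergent $O(\sqrt nL)$-Iteration Algorithm for Linear Programming, *Mathematical Programming* 59, pp. 151-162.

[ZTD92] Y. Zhang, R.A. Tapia and J.E. Dennis, On the Superlinear and Quadratic Convergence of Primal-Dual Interior Point Linear Programming Algorithms, *SIAM Journal on Optimization* 2, pp. 304-324.
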